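# What Randomness Adds to Logical Reliability

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In chapter 3 of *The Logic of Reliable Inquiry*, Kelly proves, with Juhl, that a hypothesis has an open unbiased test just in case it is verifiable in the limit (his proposition 3.11). The chapter also shows that, given the existence of a limiting relative frequency, open interval hypotheses meet this standard and proper closed interval hypotheses do not (3.9 and 3.10). Kelly then observes that the data streams in these demonic arguments need not be random, and he leaves open what happens when randomness is assumed.[1]

The equivalence itself holds for arbitrary background assumptions. The issue is which hypotheses satisfy it. I will settle this for all hypotheses about the limiting frequencies of finite blocks of data from a finite alphabet.

To allow for dependence between trials, I extend von Mises's definition of randomness. Roughly, a data stream is random if, for each $\delta>0$, some table of odds with finite memory holds the gain of every admissible place selection to $\delta$ per bet, plus an allowance of $\delta s(n)$ by stage $n$. The admissible selections may be any countable collection that includes the computable ones. The *tolerance* $s$ may be any nonnegative function.

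Despite this freedom, there are only three possible outcomes. Given randomness, a hypothesis about block frequencies is verifiable in the limit, or open unbiased testable, exactly when it is open in the sense shown below.

| $\liminf s(n)/n$ | Open with respect to convergence of |
|---|---|
| infinite | block frequencies |
| positive and finite | block frequencies and entropy |
| zero | block frequencies and, uniformly, conditional probabilities |

So with a linear tolerance, randomness gives the scientist exactly one new quantity, the entropy. Theorem 7 states this precisely, for arbitrary further assumptions about the block frequencies. It also covers refutation, decision, gradual inquiry and the higher Borel levels, and it determines the attainable power functions. Proposition 9 answers Kelly's question under his own definition of randomness. There, for hypotheses about the frequency of one outcome, the assumption adds nothing to limiting or gradual inquiry.

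Three lines of earlier work are close. First, without randomness, Ki and Linton located in the Borel hierarchy the sequences whose density lies in a given set. That passing to a limit costs one Borel level is familiar from their work and from the theory of jump operators, and I claim no novelty for the first row of the table.[2]

Second, van Lambalgen and Shen showed that coins whose biases converge produce von Mises random sequences. Kjos-Hanssen, Taveneaux and Thapen used this idea in studying how much randomness statistics needs.[3] My demon adapts it to dependent trials.

Third, topological criteria for success *with probability one* have been given for independent sampling, most recently by Boeken, Skapinakis, Genin and Mooij, and the corresponding problem has been studied for ergodic processes.[4] Those methods may fail on a null set that depends on the method. A logically reliable method must succeed on every random stream, and the resulting criteria differ. To my knowledge, the second and third rows of the table are new, as is the fact that the three rows exhaust all tolerances.

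## 2. Laws, Tables, and Randomness

Let $A$ be an alphabet with $m$ members, $2\le m<\infty$. Data streams are members of $A^\omega$. As in Kelly's chapter, $\varepsilon|n$ is the initial segment of $\varepsilon$ of length $n$, and $lh(e)$ is the length of the finite sequence $e$.

A *law* is a map $\mu:A^*\to[0,1]$ that assigns 1 to the empty word and satisfies $\mu(w)=\sum_a\mu(wa)=\sum_a\mu(aw)$. Let $\mathcal L$ be the set of laws, with the topology of pointwise convergence. Define:

> $\varepsilon$ *has law* $\mu$ $\Leftrightarrow$ each word $w$ occurs in $\varepsilon$ with limiting relative frequency $\mu(w)$.

When $\mu(w)>0$, put $\mu(a;w)=\mu(wa)/\mu(w)$. For a probability vector $p$, let $\operatorname{ent}(p)=-\sum_a p_a\log p_a$, with natural logarithms. The quantities

$$\operatorname{Ent}_k(\mu)=\sum_{lh(w)=k}\mu(w)\operatorname{ent}(\mu(\cdot\,;w))$$

are continuous in $\mu$ and nonincreasing in $k$. Their limit is the *entropy* $\operatorname{Ent}(\mu)$.

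A *past* is a sequence from $A$ that is infinite to the left. Let $[w]$ be the set of pasts ending in $w$. Each law determines a probability measure on pasts that gives $[w]$ the mass $\mu(w)$. A finite sequence is read as a past by padding it on the left with a fixed symbol. A function on pasts has *order* $k$ if it depends only on the last $k$ entries.

A *kernel* $g$ assigns to each past $x$ a probability vector $g(\cdot\,;x)$, continuously in $x$. Kernels carry the uniform metric. Define:

> $g$ *is a kernel for* $\mu$ $\Leftrightarrow$ for all $w$ and $a$, $\mu(wa)=\int_{[w]}g(a;x)\,d\mu(x)$.

A law that gives every word positive frequency has at most one kernel. A *table* is a kernel of finite order with positive rational values. The set $Q$ of tables is countable. Each table $q$ is a kernel for exactly one law $\mu_q$, the stationary law of the Markov chain it defines.

A *place selection* is a map $\pi:A^*\to\{0,1\}$, where $\pi(e)=1$ means that the next position is selected. For $e$ of length $n$, the number of bets, and the gain from betting on $a$ at the odds $q$, are

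$$N_\pi(e)=\sum_{i<n}\pi(e|i),\qquad G^{q,a}_\pi(e)=\sum_{i<n}\pi(e|i)\big(\mathbf 1[e_i=a]-q(a;e|i)\big).$$

Through section 5, fix a countable collection $\mathcal{PS}$ of place selections that includes the computable ones, and a tolerance $s:\omega\to[0,\infty)$. Define:

> $q$ *withstands* $\pi$ *within* $\delta$ *on* $\varepsilon$ $\Leftrightarrow$ for each $a$, the sequence $|G^{q,a}_\pi(\varepsilon|n)|-\delta\,\big(N_\pi(\varepsilon|n)+s(n)\big)$ is bounded above.

> $\varepsilon$ *is random* $\Leftrightarrow$ $\varepsilon$ has a law, and for each $\delta>0$ some table withstands every $\pi\in\mathcal{PS}$ within $\delta$ on $\varepsilon$.

With $s=0$ and tables of order 0, the second clause is von Mises's requirement that selection not alter limiting frequencies. Allowing memory makes it a form of calibration.[5] The choice $s(n)=n$ forgives betting systems that act only on a set of positions of density zero.

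For $M\subseteq\mathcal L$, let $\mathcal K(M)$ be the set of random streams whose laws lie in $M$. Put $\lambda=\liminf s(n)/n$, and define the space of *descriptions*:

$$Y=\begin{cases}\mathcal L&\text{if }\lambda=\infty,\\ \{(\mu,\operatorname{Ent}(\mu)):\mu\in\mathcal L\}&\text{if }0<\lambda<\infty,\\ \{(\mu,g):g\text{ is a kernel for }\mu\}&\text{if }\lambda=0.\end{cases}$$

Pairs converge when both coordinates do, so $Y$ is separable and metrizable.[6] Let $Y(M)$ be the set of descriptions whose laws lie in $M$. Each table $q$ has a description $\bar q$, namely $\mu_q$, $(\mu_q,\operatorname{Ent}(\mu_q))$ or $(\mu_q,q)$, according to the case.

It remains to recall how reliability is related to Borel complexity. I identify a hypothesis with the set of streams on which it is correct. A *test* is a method that conjectures only 1 (acceptance) or 0 (rejection). It is *open unbiased at significance* $r$ if, on each stream in the background assumption, its limiting rejection frequency exists and is below $r$ exactly when the hypothesis is correct. For *closed unbiased*, replace "below" by "at most." A map is $\Sigma^0_2$*-measurable* if preimages of open sets are $\Sigma^0_2$ (that is, $F_\sigma$) in its domain. Pointwise limits of continuous real functions have this property.

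Parts (a) and (b) below are essentially Kelly's, and (c) is a variant of a classical fact about Baire class one. I include the short proofs.

**Proposition 1**

*Let $\mathcal C\subseteq\mathcal K$ be sets of data streams, and let $0<r\le1$.*

(a) *$\mathcal C$ is verifiable in the limit given $\mathcal K$ $\Leftrightarrow$ $\mathcal C$ is $\Sigma^0_2$ in $\mathcal K$ $\Leftrightarrow$ $\mathcal C$ has an open unbiased test at significance $r$ given $\mathcal K$.*

(b) *$\mathcal C$ is gradually verifiable given $\mathcal K$ $\Leftrightarrow$ $\mathcal C$ is $\Pi^0_3$ in $\mathcal K$.*

(c) *$F:\mathcal K\to[0,1]$ is the limiting rejection frequency of some test $\Leftrightarrow$ $F$ is $\Sigma^0_2$-measurable.*

*Proof:* Counting quantifiers shows that each kind of method yields the stated complexity. For the converses we use two devices.

First, given closed sets $F_0,F_1,\dots$, put a pointer at the least $j\le lh(e)$ such that $e$ extends to a member of $F_j$, or at $lh(e)$ if there is none. Along $\varepsilon$, the pointer stabilizes at the least $j$ with $\varepsilon\in F_j$. If there is no such $j$, it tends to infinity.

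Second, given $\rho(e)\in[0,1]$, reject whenever the integer part of $\sum_{i\le n}\rho(\varepsilon|i)$ increases. Wherever $\rho(\varepsilon|n)$ converges, the rejection frequency has the same limit.

(a) Let $\mathcal C=\mathcal K\cap\bigcup_jF_j$. To verify, conjecture 1 when the pointer has not just moved and 0 otherwise. To test, take $\rho=r(1-2^{-j})$, where $j$ is the pointer's position.

(b) Let $\mathcal C$ be the intersection of sets verified in the limit by 0–1 valued methods $\alpha_j$. Conjecture $1-\sum_{j<lh(e)}2^{-j-1}(1-\alpha_j(e))$. This approaches 1 exactly when every $\alpha_j$ stabilizes to 1.

(c) For each $j$, cover $\mathcal K$ by countably many relatively closed sets, on each of which $F$ is within $2^{-j}$ of a fixed number in $[0,1]$. The pointer yields guesses $r_j(e)\in[0,1]$ that stabilize within $2^{-j}$ of $F(\varepsilon)$. Let $\rho(e)=r_J(e)$, where $J\le lh(e)$ is largest such that $|r_j(e)-r_{j+1}(e)|\le2^{1-j}$ for all $j<J$. For each $j$, eventually $J\ge j$ and $|\rho(\varepsilon|n)-F(\varepsilon)|\le5\cdot2^{-j}$. ■

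## 3. What the Scientist Can Learn

The law of a stream is the limit of its observed block frequencies, so it is a $\Sigma^0_2$-measurable function of the stream. I will show that on random streams the rest of a description can be obtained at the same cost. We begin with entropy, whose definition involves two successive limits. Randomness eliminates one of them.[7]

Enumerate the tables effectively as $t_0,t_1,\dots$, and define

$$P(e)=\sum_j2^{-j-1}\prod_{i<lh(e)}t_j(e_i;e|i).$$

**Proposition 2**

*Suppose $\lambda<\infty$, and choose $C$ so that $T=\{n\ge1:s(n)\le Cn\}$ is infinite. If $\varepsilon$ is random with law $\mu$, then $-\frac1n\log P(\varepsilon|n)\to\operatorname{Ent}(\mu)$ as $n\to\infty$ in $T$.*

*Proof:* Let $q$ be a table of order $k$. Keeping only its term in $P$ gives

$$\limsup_n-\tfrac1n\log P(\varepsilon|n)\le-\sum_{lh(w)=k}\sum_a\mu(wa)\log q(a;w).$$

The infimum of the right side over such $q$ is $\operatorname{Ent}_k(\mu)$. So the upper limit is at most $\operatorname{Ent}(\mu)$.

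For the lower bound, fix an integer $R\ge1$. The numbers $p(a;e)=P(ea)/P(e)$ are uniformly computable reals. So we can compute a multiple $r(a;e)$ of $1/R$ with

$$p(a;e)<r(a;e)<p(a;e)+2/R.$$

The vectors $r(\cdot\,;e)$ lie in a finite set $V$ of positive vectors. For $v\in V$, let $\pi_v$ select after $e$ just when $r(\cdot\,;e)=v$. This selection is computable.

Fix $\delta>0$, and let $q$, of order $k$, withstand all of $\mathcal{PS}$ within $\delta$ on $\varepsilon$. Put $\delta'=(1+C)\delta$. For each computable $\pi$,

$$|G^{q,a}_\pi(\varepsilon|n)|\le\delta'n+O(1)\qquad(n\in T).\tag{1}$$

Since $p<r$,

$$-\log P(\varepsilon|n)\ \ge\ -\sum_{i<n}\sum_aq(a;\varepsilon|i)\log r(a;\varepsilon|i)\ -\ \sum_{v\in V}\sum_aG^{q,a}_{\pi_v}(\varepsilon|n)\log v_a.$$

The entries of $r(\cdot\,;e)$ sum to at most $1+2m/R$. Gibbs's inequality and (1) therefore give

$$\liminf_{n\in T}-\tfrac1n\log P(\varepsilon|n)\ \ge\sum_{lh(w)=k}\mu(w)\operatorname{ent}(q(\cdot\,;w))-\frac{2m}R-c_R\delta',\tag{2}$$

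where $c_R=\sum_{v\in V}\sum_a|\log v_a|$.

Next we compare $q$ with $\mu$. For each $a$, apply (1) to the selection that acts after those words $w$ of length $k$ with $\mu(wa)>\mu(w)q(a;w)$, and to the selection that acts after the other words of length $k$. Both are computable, since each is specified by a finite set of words. It follows that

$$\sum_{lh(w)=k}\sum_a|\mu(wa)-\mu(w)q(a;w)|\le2m\delta'.$$

Since $\operatorname{ent}$ is bounded and uniformly continuous, there is a constant $L_R$ such that $|\operatorname{ent}(p)-\operatorname{ent}(p')|\le1/R+L_R\|p-p'\|_1$ for all $p,p'$. So the right side of (2) is at least

$$\operatorname{Ent}(\mu)-\frac{2m+1}R-(c_R+2mL_R)\delta'.$$

The constants do not depend on $q$ or $k$. Let $\delta\to0$, and then let $R\to\infty$. ■

When $\lambda=0$, the scientist can learn the conditional probabilities uniformly over all contexts of positive frequency, however rare. The difficulty is that checking a table against each of infinitely many contexts is a $\Pi^0_3$ matter. To avoid this, I build Kelly's bumping pointer into a place selection, which searches for a profitable context and stays with one if any exists. Finitely many such selections then do the work of all the contexts.

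**Proposition 3**

*Suppose $\lambda=0$. There is a $\Sigma^0_2$-measurable map that assigns to each random stream a kernel for its law.*

*Proof:* Let $\pi_w$ select after $e$ just when $e$ ends in $w$. Fix a table $q$ of order $k$, a rational $\delta>0$, a symbol $a$, and a sign $\sigma=\pm1$. Say that a pair $(w,j)$, with $lh(w)\ge k$ and $j\ge1$, *pays on* $e$ if

$$N_{\pi_w}(e)\ge lh(e)/j\quad\text{and}\quad\sigma G^{q,a}_{\pi_w}(e)\ge2\delta N_{\pi_w}(e).$$

List the pairs effectively, each infinitely often, and start a pointer at the head of the list. After each datum, the pointer stays if its pair pays on the data so far, and otherwise advances one place. The *searching selection* $\pi$ agrees with $\pi_w$ while the pointer is at $(w,j)$. It is computable.

Let $B_{q,\delta}$ be the set of streams on which $q$ withstands, within $\delta$, the $2m$ searching selections obtained by varying $a$ and $\sigma$. This set is $\Sigma^0_2$. I claim that if $\varepsilon\in B_{q,\delta}$ has law $\mu$, then

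$$|\mu(a;w)-q(a;w)|\le2\delta\quad\text{whenever }lh(w)\ge k\text{ and }\mu(w)>0.\tag{3}$$

Suppose instead that $\sigma(\mu(a;w)-q(a;w))>2\delta$, and consider the searching selection $\pi$ for this $a$ and $\sigma$. If $1/j<\mu(w)$, then $(w,j)$ pays at all late stages. Since that pair recurs in the list, the pointer must stop, at some pair $(w',j')$ that pays at all late stages. From then on, the number of bets and the gain of $\pi$ differ from those of $\pi_{w'}$ by constants. Hence

$$|G^{q,a}_\pi(\varepsilon|n)|-\delta\big(N_\pi(\varepsilon|n)+s(n)\big)\ \ge\ \delta\big(n/j'-s(n)\big)-O(1).$$

The right side is unbounded above because $\lambda=0$. This contradiction proves (3).

For each $j$, the sets $B_{q,2^{-j-1}}$, with $q\in Q$, cover the random streams. Write each as a countable union of closed sets and enumerate all of these closed sets. Let $q_j(\varepsilon)$ be the table associated with the first one that contains $\varepsilon$. Its level sets are countable unions of differences of closed sets. So $\varepsilon\mapsto(q_j(\varepsilon))_j$ is $\Sigma^0_2$-measurable into $Q^\omega$, where $Q$ is discrete.

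The tables $q_j$ need not converge on pasts outside the support of $\mu$, so we damp their changes. Put $f_0=q_0$. At each past $x$, obtain $f_{j+1}(\cdot\,;x)$ by moving from $f_j(\cdot\,;x)$ along the segment to $q_{j+1}(\cdot\,;x)$, as far as is possible without changing any coordinate by more than $2^{1-j}$. Each $f_j$ is a kernel of finite order determined by $q_0,\dots,q_j$. The $f_j$ converge uniformly to a kernel $g$, with $\|g-f_j\|\le2^{2-j}$. Thus $g$ is a continuous function of $(q_j)_j$, and a $\Sigma^0_2$-measurable function of $\varepsilon$.

For $\mu$-almost every past $x$, all final segments of $x$ have positive frequency. For such $x$, applying (3) to a long final segment gives $|q_j(a;x)-q_{j+1}(a;x)|\le2^{1-j}$. So $f_j$ and $q_j$ agree at $x$ for every $j$. Splitting $[w]$ into long cylinders and using (3) again, we obtain

$$\Big|\mu(wa)-\int_{[w]}f_j(a;x)\,d\mu(x)\Big|\le2^{-j}.$$

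Letting $j\to\infty$ shows that $g$ is a kernel for $\mu$. ■

## 4. A Demon Who Plays at Random

Could a cleverer scientist, or a larger collection of selections, extract still more? To show that they cannot, we need a demon who can follow any convergent sequence of descriptions of tables while keeping the data random. The first step is to see that such sequences reach every description.

**Proposition 4**

*The descriptions $\bar q$, for $q\in Q$, are dense in $Y$.*

*Proof:* Among positive kernels of a fixed order, the stationary law and its entropy vary continuously. So we may disregard the requirement of rational values. If a law $\nu$ gives every word positive frequency, let $\nu^k$ be the kernel of order $k$ with values $\nu(a;w)$, $lh(w)=k$. Its stationary law agrees with $\nu$ on words of length at most $k+1$ and has entropy $\operatorname{Ent}_k(\nu)$.

Suppose $\lambda>0$ and let $\mu$ be given. Choose $k$ large, so that $\operatorname{Ent}_k(\mu)$ is close to $\operatorname{Ent}(\mu)$. Obtain $\nu$ by mixing $\mu$ with a sufficiently small amount of the uniform independent law. By continuity of $\operatorname{Ent}_k$, the description of $\nu^k$ is close to that of $\mu$.

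Suppose $\lambda=0$ and let $(\mu,g)$ be given. For $0<\gamma<1$, choose a table $q$ with $\|q-g\|<\gamma$, and a large $k$ such that $q$ has order $k$. Put $\nu=(1-\gamma)\mu+\gamma\mu_q$. Let $lh(w)=k$. If $\mu(w)=0$, then $\nu(a;w)=q(a;w)$. Otherwise $\nu(a;w)$ lies between $q(a;w)$ and $\mu(a;w)$, and the latter is an average of $g(a;\cdot)$ over $[w]$. So $\|\nu^k-q\|\le\gamma$, and hence $\|\nu^k-g\|<2\gamma$. The law of $\nu^k$ is within $\gamma$ of $\mu$ on words of length at most $k+1$. ■

**Proposition 5**

*To each $z=(q_0,q_1,\dots)\in Q^\omega$ one can assign a probability measure $P_z$ on $A^\omega$ so that:*

(a) *the probability of each finite initial segment is positive and depends continuously on $z$;*

(b) *if $\bar q_j$ converges in $Y$ to a description with law $\mu$, then $P_z$-almost every stream is random with law $\mu$.*

*Proof:* Write $\mu_j$ for $\mu_{q_j}$. Let $\kappa_j$ be the least $k\ge j$ such that $q_j$ has order $k$. When data are drawn according to $q_j$, the last $\kappa_j$ symbols form an irreducible finite Markov chain. So there is a least $b_j\ge1$ with the following property. From any starting history, and for any function $\varphi$ of order $\kappa_j$ with $|\varphi|\le1$, the expected average of $\varphi$ over the next $b_j$ histories, counting the starting one, is within $1/(j+1)$ of $\int\varphi\,d\mu_j$.

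The demon works in phases. Phase $j$ consists of $b_{j+1}^3$ rounds of $b_j$ positions each. At a position $i$ in phase $j=j(i)$, he draws the next datum with probabilities $q_j(\cdot\,;\varepsilon|i)$. This defines $P_z$. The probability of a segment of length $n$ is positive and depends only on $q_0,\dots,q_n$, so (a) holds.

For (b), let $\varphi_j$ be functions on pasts with $|\varphi_j|\le1$, such that $\varphi_j$ has order $\kappa_j$ for all large $j$. I claim that, almost surely,

$$\frac1n\sum_{i<n}\Big(\varphi_{j(i)}(\varepsilon|i)-\int\varphi_{j(i)}\,d\mu_{j(i)}\Big)\to0.\tag{4}$$

Number the rounds consecutively. After phase 0, round $l$ has length at most $l^{1/3}$. Let $D_l$ be the contribution of round $l$ to the sum, minus its conditional expectation at the start of that round. The $D_l$ are martingale differences of size $O(l^{1/3})$, so $\sum_l\mathbb E D_l^2/l^2<\infty$. By the strong law for martingales, $\sum_{l\le L}D_l=o(L)$ almost surely. At most $n$ rounds are complete by stage $n$. The conditional expectations contribute $o(n)$ by the choice of $b_j$, and the unfinished round contributes $O(n^{1/3})$. This proves (4).

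Taking each $\varphi_j$ to be the indicator of $[w]$ shows that almost every stream has law $\mu$. It remains to establish randomness. For $\pi\in\mathcal{PS}$ and $a\in A$, put

$$X_n=\sum_{i<n}\pi(\varepsilon|i)\big(\mathbf 1[\varepsilon_i=a]-q_{j(i)}(a;\varepsilon|i)\big).$$

Dividing the $l$th selected term by $l$ yields a martingale bounded in $L^2$. By Kronecker's lemma, almost surely $X_n=o(N_\pi(\varepsilon|n))+O(1)$. For any table $q$,

$$|G^{q,a}_\pi(\varepsilon|n)|\le|X_n|+\sum_{i<n}\pi(\varepsilon|i)\,\big|q_{j(i)}(a;\varepsilon|i)-q(a;\varepsilon|i)\big|.\tag{5}$$

Since $\mathcal{PS}$ is countable, it suffices to find, for each rational $\delta>0$, one table $q$ that almost surely withstands each $\pi$ within $\delta$.

*Case $\lambda=\infty$.* Any table will do, since the absolute gain is at most $n$, which is eventually below $\delta s(n)$.

*Case $\lambda=0$.* The $q_j$ converge uniformly. Choose $q$ within $\delta/2$ of all but finitely many of them, and apply (5).

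*Case $0<\lambda<\infty$.* Choose $\gamma>0$ with $2\gamma<\delta\lambda$, and choose $k$ with $\operatorname{Ent}_k(\mu)-\operatorname{Ent}(\mu)<\gamma^2$. Let $q$ be a table of order $k$ whose values are within $\gamma$ of $\mu(a;w)$ whenever $lh(w)=k$ and $\mu(w)>0$.

Let $x^k$ denote the last $k$ entries of $x$. The $\mu_j$-average of the relative entropy of $q_j(\cdot\,;x)$ with respect to $\mu_j(\cdot\,;x^k)$ is $\operatorname{Ent}_k(\mu_j)-\operatorname{Ent}(\mu_j)$. Put $\varphi_j=|q_j(a;\cdot)-q(a;\cdot)|$. By the inequalities of Pinsker and Jensen,

$$\int\varphi_j\,d\mu_j\le\sqrt{\operatorname{Ent}_k(\mu_j)-\operatorname{Ent}(\mu_j)}+\sum_{lh(w)=k}|\mu_j(wa)-\mu_j(w)q(a;w)|.$$

Both $\mu_j\to\mu$ and $\operatorname{Ent}(\mu_j)\to\operatorname{Ent}(\mu)$, so the upper limit of the right side is at most $2\gamma$. By (4) and (5), almost surely $\limsup|G^{q,a}_\pi(\varepsilon|n)|/n\le2\gamma<\delta\lambda$. So the absolute gain is eventually below $\delta s(n)$. ■

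## 5. Verification, Refutation, and Testing Given Randomness

We now turn the demon's ability into a bound on every possible method. The next proposition does this for all Borel levels at once. Its two steps are the standard measure and category transforms of descriptive set theory.[8] I state it for an arbitrary space, since it will be used twice.

**Proposition 6**

*Let $Y$ be a separable metric space, $D$ a countable discrete set, and $d\mapsto\bar d$ a map from $D$ onto a dense subset of $Y$. For $y\in Y$, let $Z_y=\{z\in D^\omega:\bar z_j\to y\}$. Let $P_z$, for $z\in D^\omega$, be probability measures on $A^\omega$ under which the probability of each initial segment is continuous in $z$. Let $1\le\xi<\omega_1$.*

*For each $\Sigma^0_{1+\xi}$ set $B\subseteq A^\omega$ there is a $\Sigma^0_\xi$ set $B^*\subseteq Y$ such that:*

(a) *if $P_z(B)=1$ for all $z\in Z_y$, then $y\in B^*$;*

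(b) *if $P_z(B)=0$ for all $z\in Z_y$, then $y\notin B^*$.*

*Proof:* First, if $B$ is $\Sigma^0_\eta$, then so is $\{z:P_z(B)>r\}$ for each $r$. For open $B$ this holds because $P_z(B)$ is a supremum of continuous functions. For $\eta>1$, write $B$ as an increasing union of sets $C_i\in\Pi^0_{\eta_i}$ with $\eta_i<\eta$. Then $P_z(B)>r$ just in case $P_z(A^\omega\setminus C_i)\le1-r'$ for some $i$ and some rational $r'>r$, and induction applies.

So $E=\{z:P_z(B)>0\}$ is $\Sigma^0_{1+\xi}$. It includes $Z_y$ in case (a) and misses $Z_y$ in case (b).

Fix a countable base of nonempty open subsets of $Y$ that includes $Y$. A *promise* is a pair $c=(u,U)$, where $u$ is a finite sequence from $D$ and $U$ is in the base. Let $[c]$ consist of the $z$ that extend $u$ and satisfy $\bar z_j\in U$ for all $j\ge lh(u)$. Say that $c'=(u',U')$ *refines* $c$ if $U'\subseteq U$ and $u'$ extends $u$ by entries $d$ with $\bar d\in U$.

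For fixed $y$, the sets $[c]_y=[c]\cap Z_y$ with $y\in U$ are nonempty, by density. They form a base for a topology on $Z_y$, since a point in two of them lies in a common refinement. This topology is finer than the product topology, so Borel subsets of $D^\omega$ have the Baire property in it.

With this topology, $Z_y$ is a Baire space. For given a promise and countably many dense open sets, refine successively into each of them, lengthening $u$ and shrinking the diameter of $U\ni y$ to zero. The union of the sequences $u$ lies in $Z_y$ and keeps all the promises.

For Borel $F\subseteq D^\omega$ and $c=(u,U)$, define

$$F^{[c]}=\{y\in U:F\text{ is nonmeager in }[c]_y\}.$$

This operation commutes with countable unions. I claim that it takes $\Sigma^0_{1+\xi}$ sets to $\Sigma^0_\xi$ sets.

If $F$ is closed, then $y\in F^{[c]}$ just in case $[c']_y\subseteq F$ for some refinement $c'=(u',U')$ of $c$ with $y\in U'$. But $[c']_y$ is dense in $[c']$ in the product topology. So the inclusion is equivalent to $[c']\subseteq F$, which does not mention $y$. Hence $F^{[c]}$ is a union of sets $U'$ and is open. This proves the claim for $\xi=1$.

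If $\xi>1$, write $F=\bigcup_i(D^\omega\setminus F_i)$, with $F_i\in\Sigma^0_{1+\xi_i}$ and $1\le\xi_i<\xi$. By the Baire property,

$$F^{[c]}=\bigcup_i\ \bigcup_{c'=(u',U')\text{ refining }c}\big(U'\setminus F_i^{[c']}\big),$$

which is $\Sigma^0_\xi$ by induction.

Finally, take $B^*=E^{[c]}$, where $c$ consists of the empty sequence and $Y$. ■

We can now match the scientist against the demon.

**Theorem 7**

*Let $A$ be finite, let $\mathcal{PS}$ be a countable collection of place selections that includes the computable ones, and let $s$ be any tolerance, with $Y$ the corresponding space of descriptions. Let $S\subseteq M\subseteq\mathcal L$ be arbitrary, and let $h_S$ say that the law of the data lies in $S$. Given $\mathcal K(M)$:*

(a) *For $1\le\xi<\omega_1$, $\mathcal K(S)$ is $\Sigma^0_{1+\xi}$ in $\mathcal K(M)$ $\Leftrightarrow$ $Y(S)$ is $\Sigma^0_\xi$ in $Y(M)$.*

(b) *$h_S$ is verifiable in the limit $\Leftrightarrow$ $h_S$ is open unbiased testable $\Leftrightarrow$ $Y(S)$ is open in $Y(M)$. The significance may then be any number in $(0,1]$.*

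(c) *$h_S$ is refutable in the limit $\Leftrightarrow$ $h_S$ is closed unbiased testable $\Leftrightarrow$ $Y(S)$ is closed in $Y(M)$. Also, $h_S$ is decidable in the limit $\Leftrightarrow$ $Y(S)$ is clopen in $Y(M)$.*

(d) *$h_S$ is gradually verifiable [refutable] $\Leftrightarrow$ $Y(S)$ is $G_\delta$ [$F_\sigma$] in $Y(M)$.*

(e) *For $f:M\to[0,1]$, some test has limiting rejection frequency $f(\mu)$ on every random stream with law $\mu\in M$ $\Leftrightarrow$ $f$, read as a function of descriptions, is continuous on $Y(M)$.*

(f) *If $Y(S)$ and $Y(M\setminus S)$ are both nonempty, then $h_S$ is not decidable with any finite bound on mind changes, and is neither verifiable nor refutable with certainty.*

*Proof:* (a) ($\Leftarrow$) By section 3, there is in each of the three cases a $\Sigma^0_2$-measurable map $\Theta:\mathcal K(M)\to Y(M)$ that assigns to each stream a description of its law. By induction on $\xi$, preimages of $\Sigma^0_\xi$ sets under $\Theta$ are $\Sigma^0_{1+\xi}$. And $\mathcal K(S)=\Theta^{-1}(Y(S))$.

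($\Rightarrow$) Let $\mathcal K(S)=B\cap\mathcal K(M)$, where $B$ is $\Sigma^0_{1+\xi}$ in $A^\omega$. By propositions 4 and 5(a), proposition 6 applies with $D=Q$. Let $y\in Y(M)$ and $z\in Z_y$. By proposition 5(b), $P_z(B)$ is 1 if $y\in Y(S)$ and 0 otherwise. So $Y(S)=B^*\cap Y(M)$.

(b)–(d) Combine (a), for $\xi=1$ and $\xi=2$, with proposition 1. For refutation and closed tests, pass to $M\setminus S$ and replace each conjecture $b$ by $1-b$. For decision, use Kelly's proposition 3.4(b): a hypothesis is decidable in the limit exactly when it is both verifiable and refutable in the limit.

(e) Apply (b) to $S=f^{-1}(U)$ for each open $U$, and use proposition 1(a) and (c).

(f) By propositions 4 and 5, every finite sequence extends both to a member of $\mathcal K(S)$ and to a member of $\mathcal K(M\setminus S)$. By switching between such extensions, a demon forces any limiting decision method through as many mind changes as he likes. A method that verified or refuted with certainty would yield a decision method with one mind change. ■

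The spaces $Y$ make no reference to $\mathcal{PS}$. So once the computable selections are admitted, adding countably many others changes none of these answers. The tolerance does matter, even for Markov chains.

**Example 8  Three hypotheses about a coin with memory**

Let $A=\{0,1\}$, and let $M$ consist of the laws of tables. Compare the tolerances $n^2$, $n$ and $0$, which give successively stronger assumptions.

The hypothesis that the entropy exceeds $\frac12\log2$ is verifiable in the limit under tolerance $n$, but not under tolerance $n^2$. For consider the table that repeats, with probability 0.99, the datum seen $k$ steps earlier. Its law agrees with that of the fair coin on words of length $k$, while its entropy is less than 0.06.

The hypothesis that all conditional probabilities lie strictly between 0.4 and 0.6 is verifiable in the limit under tolerance $0$, but not under tolerance $n$. For consider the table that gives 1 the probability 0.9 after $k$ consecutive 0s and is otherwise fair. The exceptional context has frequency at most $2^{-k}$. So the laws and entropies of these tables converge to those of the fair coin.

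The hypothesis that the law is exactly that of the fair coin is closed but not open in all three spaces. Under every tolerance it is refutable, but not verifiable, in the limit.

## 6. Limiting Relative Frequency Revisited

Let us return to Kelly's own setting, in which data are natural numbers. For an outcome $o$ and $S\subseteq[0,1]$, the hypothesis $LRF_S(o)$ says that the limiting relative frequency of $o$ lies in $S$, and $LRF(o)$ says only that it exists.

Call a stream a $\mathcal{PS}$*-collective* if each datum has a limiting relative frequency, and these are unchanged in every infinite subsequence selected by a member of $\mathcal{PS}$. This is the notion of randomness in Kelly's question. Here $\mathcal{PS}$ may be any countable collection. It may even contain *nonmonotonic* selections, which repeatedly choose an unread position on the basis of the data already read, and decide whether to select it before reading it.

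**Proposition 9**

*Let $\mathcal{PS}$ be any countable collection of such selections, and let $\mathcal K\subseteq LRF(o)$ contain every $\mathcal{PS}$-collective. For $S\subseteq[0,1]$ and $1\le\xi<\omega_1$,*

$$LRF_S(o)\cap\mathcal K\text{ is }\Sigma^0_{1+\xi}\text{ in }\mathcal K\ \Leftrightarrow\ S\text{ is }\Sigma^0_\xi\text{ in }[0,1].$$

*In particular, given $\mathcal K$, the hypothesis $LRF_S(o)$ is verifiable [refutable] in the limit exactly when $S$ is open [closed], and gradually verifiable [refutable] exactly when $S$ is $G_\delta$ [$F_\sigma$].*

*Proof:* ($\Leftarrow$) The limiting frequency is $\Sigma^0_2$-measurable on $LRF(o)$.

($\Rightarrow$) Restrict attention to streams over $A=\{o,o'\}$, where $o'\ne o$. Let $Y=[0,1]$, let $D$ be the rationals in $(0,1)$, and let $\bar d=d$. Under $P_z$, draw the positions independently, with chance $z_i$ of $o$ at position $i$.

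Suppose $z_i\to p$. For any selection, the quantities $\mathbf 1[\varepsilon_i=o]-z_i$, taken in the order in which the positions are read, are bounded martingale differences. As in proposition 5, the sum of the first $N$ selected ones is almost surely $o(N)$ when infinitely many are selected. The selected positions are distinct, so the corresponding $z_i$ tend to $p$. The same holds for the selection of all positions. Hence almost every stream is a $\mathcal{PS}$-collective in which $o$ has frequency $p$.

So if $B$ is $\Sigma^0_{1+\xi}$ and agrees with $LRF_S(o)$ on $\mathcal K$, proposition 6 gives $S=(B\cap A^\omega)^*$. The final assertion follows from proposition 1, whose proof does not use finiteness of the alphabet. ■

Thus the negative results of Kelly's proposition 3.10 survive every such randomness assumption. Since $[0,1]$ is connected, no nontrivial hypothesis $LRF_S(o)$ becomes decidable in the limit. The hypothesis that the limit is rational is gradually refutable but not gradually verifiable, with or without randomness.

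This locates the difference from the theory of success with probability one. Under independent sampling with a fixed chance, the observed frequency is almost surely eventually within $n^{-1/3}$ of its limit. Given that rate, a closed set $S$ contains the limit just in case the observed frequency is eventually within $n^{-1/3}$ of $S$, so every $F_\sigma$ hypothesis becomes verifiable in the limit. This is the idea behind the tests of Cover and of Dembo and Peres. By proposition 9, no countable collection of place selections can substitute for such a rate.

## Exercises

1. Let $M=\mathcal L$. Use theorem 7 to classify the hypothesis that the entropy is zero under the tolerances $n^2$ and $n$.

2. Let $M$ be as in example 8, and fix $k$. Show that no tolerance makes "the kernel has order $k$" decidable in the limit.

## Notes

[1] K. T. Kelly (1996), *The Logic of Reliable Inquiry*, Oxford University Press, chapter 3, end of section 4. I use the criteria of success defined in that chapter. Their Borel characterizations are in chapter 4.

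[2] H. Ki and T. Linton (1994), "Normal numbers and subsets of N with given densities," *Fund. Math.* 144; M. de Brecht (2013), "Levels of discontinuity, limit-computability, and jump operators," arXiv:1312.0697. For the complexity of the set of streams with a given law, see D. Airey, S. Jackson, D. Kwietniak and B. Mance (2018), arXiv:1811.04450. Building such streams from ever longer blocks, as I do in proposition 5, is standard in that literature.

[3] M. van Lambalgen (1987), "Von Mises' definition of random sequences reconsidered," *J. Symbolic Logic* 52; A. Shen (1989), "On relations between different algorithmic definitions of randomness," *Soviet Math. Dokl.* 38; B. Kjos-Hanssen, A. Taveneaux and N. Thapen (2014), "How much randomness is needed for statistics?" arXiv:1408.2862. The probabilistic step in proposition 9 is van Lambalgen's and, for nonmonotonic selections, Shen's.

[4] T. Cover (1973), "On determining the irrationality of the mean of a random variable," *Ann. Statist.* 1; A. Dembo and Y. Peres (1994), "A topological criterion for hypothesis testing," *Ann. Statist.* 22; K. Genin and K. T. Kelly (2017), "The topology of statistical verifiability," arXiv:1707.09378; P. Boeken, E. Skapinakis, K. Genin and J. M. Mooij (2026), "Topological criteria for hypothesis testing with finite-precision measurements," arXiv:2601.13946. For ergodic processes, see D. Ryabko (2019), *Asymptotic Nonparametric Statistical Analysis of Stationary Time Series*, Springer, and S. Yao (2026), "Weak but not strong asymptotic testability," arXiv:2607.26476.

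[5] Compare A. P. Dawid (1985), "Calibration-based empirical probability," *Ann. Statist.* 13.

[6] Joint convergence of block frequencies and entropy is the notion used to define finitely determined processes in D. Ornstein (1974), *Ergodic Theory, Randomness, and Dynamical Systems*, Yale University Press. Laws with kernels are the $g$-measures of M. Keane (1972), "Strongly mixing $g$-measures," *Invent. Math.* 16.

[7] Mixtures of Markov laws are a standard device of universal coding; see B. Ryabko (1988), "Prediction of random sequences and universal coding," *Probl. Inf. Transm.* 24. The link between place selections and exponentially growing bets, which underlies the rounding step in proposition 2, goes back to C. P. Schnorr (1971), *Zufälligkeit und Wahrscheinlichkeit*, Springer.

[8] See A. Kechris (1995), *Classical Descriptive Set Theory*, Springer, section 22. The category transform is due to R. Vaught (1974), "Invariant sets in topology and logic," *Fund. Math.* 82. Its use to transfer Borel complexity to a quotient follows J. Saint Raymond (1976), "Fonctions boréliennes sur un quotient," *Bull. Sci. Math.* 100.
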